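\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\boldsymbol{\omega}}
\newcommand{\vh}{\widehat{\mathbf{v}}}
\newcommand{\lt}{\widetilde{\lambda}}
\newcommand{\VENDI}{\mathrm{VENDI}}

\title{An Elementary Proof of the Guarantee for\\ Fourier-based Kernel Entropy Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The reference-free VENDI and RKE scores measure the diversity of generated data through the spectrum of a kernel matrix. Ospanov et al.\ \cite{fkea} introduced the FKEA method, which estimates this spectrum from random Fourier features, and their main theorem bounds the resulting eigenvalue and eigenvector errors. Existing analyses of these errors combine a concentration inequality with a matrix perturbation theorem. In this work, we give a half-page proof that invokes neither. It consists of one count of pairings and one comparison of projections. It yields the original constants, with the sample size $n$ in the bounds replaced by $3$. We also shorten the proof of the accompanying hardness theorem for exact VENDI scores.
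\end{abstract}

\section{Introduction}

The diversity of a generative model often has to be assessed without reference data. The VENDI \cite{vendi} and RKE \cite{rke} scores do so by taking an entropy of the eigenvalues $\lambda_i$ of the normalized kernel matrix $\frac1nK$ of $n$ generated samples. Since this matrix is expensive to diagonalize, Ospanov, Zhang, Jalali, Cao, Bogdanov, and Farnia \cite{fkea} proposed the \emph{Fourier-based Kernel Entropy Approximation (FKEA)}, which computes proxy eigenvalues $\lt_i$ and proxy eigenvectors $\vh_i$ from $r$ random frequencies. Their main result \cite[Theorem 2]{fkea} states that, with probability at least $1-\delta$,
\begin{equation}\label{eq:original}
\sqrt{\sum_{i=1}^n(\lt_i-\lambda_i)^2}\le\sqrt{\frac8r\log\frac{n}{2\delta}}
\qquad\text{and}\qquad
\sqrt{\sum_{i=1}^n\Bigl\|\frac1nK\vh_i-\lambda_i\vh_i\Bigr\|_2^2}\le\sqrt{\frac{32}r\log\frac{n}{2\delta}}.
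\end{equation}

The proof in \cite{fkea} has four stages. Hoeffding's inequality controls one entry of the error matrix, a union bound controls all entries, the Hoffman--Wielandt theorem \cite{hw} passes to the eigenvalues, and a separate trace computation with Young's inequality passes to the eigenvectors. Related analyses avoid the union bound, but they call on a stronger concentration theorem in exchange.

In this work, we prove the guarantee from first principles. On the probabilistic side, we expand an even power of the Frobenius error and count the terms that survive symmetrization. On the spectral side, we form the matrix $M$ that has the \emph{true eigenvalues} and the \emph{proxy eigenvectors}. The two errors in \eqref{eq:original} are the distances from $M$ to the proxy and true kernel matrices, so they are two sides of a triangle whose third side is the Frobenius error. Beyond basic linear algebra, the proof needs only the inequalities of Jensen and Markov, and it has no parameter to optimize. Our contributions are as follows:
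\begin{itemize}[leftmargin=*]
\item Proving both FKEA bounds by a short argument that imports no concentration or perturbation theorem,
\item Obtaining them with $3$ in place of $n$, and showing that \eqref{eq:original} needs a restriction on $\delta$ when $n\le2$,
\item Reproving the hardness theorem of \cite{fkea} without matrix calculus or contour integrals.
\end{itemize}

\section{Related Work}

\textbf{Error of random Fourier features.} Random Fourier features are due to Rahimi and Recht \cite{rr}. Error bounds that do not grow with $n$ are already known, and we claim no novelty for that rate. Sutherland and Schneider \cite{ss} bound the $L_2$ error by McDiarmid's inequality, and Sriperumbudur and Sterge \cite{sterge} prove a Hilbert--Schmidt bound. Closest to our setting, Jalali, Dibaei Nia, and Farnia \cite{spec} apply a vector Bernstein inequality to the proxy kernel matrix, and Ospanov and Farnia \cite{truncated} give an FKEA guarantee for the truncated Vendi score with no $\log n$ factor.

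\medskip\noindent
\textbf{Moment and trace inequalities.} We keep the plan of \cite{fkea}, which is to bound the Frobenius error first, and both of our devices are classical. Counting pairings after symmetrization is the standard argument for even moments in Khintchine's inequality \cite{khintchine}. Expanding in nested projections is a known route to von Neumann's trace inequality; see \cite{grigorieff}. It gives in two lines the positive semi-definite case of the Hoffman--Wielandt theorem, whose proof in \cite{hw} goes through Birkhoff's theorem. Our observation is that these two devices, together with the matrix $M$, are enough for the whole guarantee with its stated constants.

\medskip\noindent
\textbf{Hardness of spectral sums.} The reduction in \cite[Theorem 1]{fkea} differentiates a circuit three times at the identity matrix. We use the same idea in the opposite order, taking a scalar Taylor coefficient before the gradient. Musco et al.\ \cite{musco} earlier extracted the trace of a cube from a Taylor expansion to reduce triangle detection to spectral sums. Propagating Taylor coefficients through a circuit is due to Strassen \cite{strassen}, and the backward pass is that of Linnainmaa \cite{linnainmaa} and Baur and Strassen \cite{bs}.

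\section{Preliminaries}

Fix samples $\x_1,\ldots,\x_n\in\R^d$. All probabilities refer to the random frequencies, so independently generated samples are covered by conditioning. We write $\langle S,T\rangle=\Tr(S^\top T)$ and $\|S\|_F^2=\langle S,S\rangle$. A positive semi-definite (PSD) matrix $T$ is a sum of matrices $\mathbf u\mathbf u^\top$, and $\langle S,\mathbf u\mathbf u^\top\rangle=\mathbf u^\top S\mathbf u$. Hence
\begin{equation}\label{eq:psd}
\langle S,T\rangle\ge0\qquad\text{for all PSD matrices } S,T.
\end{equation}

\subsection{Kernel Matrices and Entropy Scores}

Let $k(\x,\x')=\kappa(\x-\x')$ be a shift-invariant kernel with $\kappa(\mathbf 0)=1$, and let $\widehat\kappa$ be its frequency distribution, meaning that $\kappa(\x)=\E_{\w\sim\widehat\kappa}\cos(\w^\top\x)$. We do not need $\widehat\kappa$ to have a density. Let $K=[k(\x_a,\x_b)]_{n\times n}$, and let $\lambda_1\ge\cdots\ge\lambda_n\ge0$ be the eigenvalues of $\frac1nK$.

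\begin{definition}
For $\alpha>0$ with $\alpha\ne1$, let $\VENDI_\alpha(K)=(\sum_i\lambda_i^\alpha)^{1/(1-\alpha)}$, and let $\VENDI_1(K)=\exp(-\sum_i\lambda_i\log\lambda_i)$. The $\mathrm{RKE}$ score is $\VENDI_2$.
\end{definition}

\subsection{Proxy Eigenvalues and Eigenvectors}\label{sec:proxy}

Draw $\w_1,\ldots,\w_r$ independently from $\widehat\kappa$, and let $\Phi\in\R^{n\times2r}$ have $a$th row
\[
\frac1{\sqrt{nr}}\bigl[\cos(\w_1^\top\x_a),\,\sin(\w_1^\top\x_a),\,\ldots,\,\cos(\w_r^\top\x_a),\,\sin(\w_r^\top\x_a)\bigr].
\]
FKEA computes the eigenvalues $\lt_1\ge\cdots\ge\lt_{2r}$ and orthonormal eigenvectors $\widetilde{\mathbf v}_i$ of the covariance matrix $\widetilde C_{X,r}=\Phi^\top\Phi$. We set $\lt_i=0$ for $i>2r$. The score $\mathrm{FKEA}\text{-}\VENDI_\alpha$ uses $\lt_i$ in place of $\lambda_i$.

The proxy kernel matrix $\frac1n\widetilde K=\Phi\Phi^\top$ has eigenvalues $\lt_1,\ldots,\lt_n$. The \emph{proxy eigenvectors} $\vh_1,\ldots,\vh_n$ are any corresponding orthonormal eigenbasis. For instance, one may take $\vh_i=\lt_i^{-1/2}\Phi\widetilde{\mathbf v}_i$ when $\lt_i>0$ and complete the basis arbitrarily. These are the vectors used in the proof in \cite{fkea}. (The formula for $\vh_i$ printed in the statement there gives a vector in $\R^{2r}$, whereas $K$ acts on $\R^n$.)

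\section{An Elementary Guarantee for the FKEA Method}

The following theorem is our main result. All proofs are in the Appendix.

\begin{theorem}\label{thm:main}
In the setting of Section~\ref{sec:proxy}, for all $n,r\ge1$ and $0<\delta<1$, with probability at least $1-\delta$ we have both
\[
\sqrt{\sum_{i=1}^n(\lt_i-\lambda_i)^2}\le\sqrt{\frac8r\log\frac{3}{2\delta}}
\qquad\text{and}\qquad
\sqrt{\sum_{i=1}^n\Bigl\|\frac1nK\vh_i-\lambda_i\vh_i\Bigr\|_2^2}\le\sqrt{\frac{32}r\log\frac{3}{2\delta}}.
\]
In particular, the guarantee \eqref{eq:original} holds for every $n\ge3$ and every $0<\delta<1$.
\end{theorem}

The score guarantees of \cite[Corollary 1]{fkea} follow with the same improvement.

\begin{corollary}\label{cor:scores}
On the event in Theorem~\ref{thm:main},
\[
\Bigl|\mathrm{FKEA}\text{-}\VENDI_\alpha^{\frac{1-\alpha}\alpha}-\VENDI_\alpha^{\frac{1-\alpha}\alpha}\Bigr|\le c_\alpha\sqrt{\frac8r\log\frac3{2\delta}},
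\]
where
\begin{itemize}[leftmargin=*]
\item $c_\alpha=1$ if $\alpha\ge2$,
\item $c_\alpha=m^{\frac1\alpha-\frac12}$ if $1\le\alpha<2$ and $k$ has an $m$-dimensional feature map.
\end{itemize}
\end{corollary}

\begin{remark}\label{rem:small}
The range $n\ge3$ is exactly the range in which \eqref{eq:original} is valid for all $0<\delta<1$. For $n=1$ both errors vanish, but the right-hand sides are real only for $\delta\le\frac12$. For $n=2$ the guarantee is false when $e^{-1/16}<\delta<1$, where $e^{-1/16}\approx0.939$, and true when $\delta\le0.93$. The latter range contains the range $\delta\le2^{-1/3}$ reached by the tail bound in \cite{fkea} at $n=2$.
\end{remark}

\section{A Direct Reduction from Matrix Multiplication to VENDI}

The other theorem of \cite{fkea} motivates approximation by showing that exact scores are as costly as matrix multiplication. It is independent of Theorem~\ref{thm:main}. A circuit over a basis $\mathcal B$ of real functions is a directed acyclic graph with gates from $\mathcal B$, and its size is its number of gates. We make explicit three conventions that the proof in \cite{fkea} also relies on: fan-in is bounded, real constants are available, and each gate is $C^3$ near the arguments it receives on input $K=I$.

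\begin{theorem}\label{thm:hard}
Let $\alpha>0$, $\alpha\ne2$, and $n\ge3$. Suppose a circuit of size $s$ over $\mathcal B$ computes $\VENDI_\alpha(K)$ for all $n\times n$ PSD matrices $K$ with unit diagonal. Then a circuit of size $O(s)$ over $\{+,\times\}$ computes the product of two $n\times n$ matrices.
\end{theorem}

\begin{remark}
The conclusion in \cite{fkea} also allows gates from $\mathcal B$ and their gradients. Here these enter only through constants.
\end{remark}

\section{Conclusion}

In this work, we derived the FKEA guarantee from a count of pairings and a comparison of projections. The argument uses Fourier features only through the fact that $\frac1n\widetilde K$ is an average of i.i.d.\ PSD matrices with mean $\frac1nK$ and Frobenius norm at most $1$. It therefore applies to any unbiased random feature map with values in the unit ball, whether or not the kernel is shift-invariant.

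\appendix
\section{Proofs}

Throughout, $A=\frac1nK$ and $B=\frac1n\widetilde K$.

\subsection{Proof of Theorem~\ref{thm:main}}

\textbf{Counting pairings.} Let $X(\w)=\frac1n[\cos(\w^\top(\x_a-\x_b))]_{n\times n}$, so that $\|X(\w)\|_F\le1$ and $\E X(\w)=A$. By the cosine subtraction formula, $X(\w)$ is PSD and $B=\frac1r\sum_jX(\w_j)$. Draw independent copies $\w_j'$ and put $D_j=X(\w_j)-X(\w_j')$. The $D_j$ are independent, each has the same law as its negative, and $\|D_j\|_F^2\le2$ by \eqref{eq:psd}. Averaging $\sum_jD_j$ over the copies gives $r(B-A)$, so by Jensen's inequality, for every integer $p\ge1$,
\[
\E\|r(B-A)\|_F^{2p}\le\E\Bigl\|\sum_{j=1}^rD_j\Bigr\|_F^{2p}
=\sum_{j_1,\ldots,j_{2p}}\E\bigl[\langle D_{j_1},D_{j_2}\rangle\cdots\langle D_{j_{2p-1}},D_{j_{2p}}\rangle\bigr].
\]
Each term is at most $2^p$. A term in which some index $j$ occurs an odd number of times vanishes, as we see by negating $D_j$. In every other term, the $2p$ positions can be paired so that paired indices agree. There are $1\cdot3\cdots(2p-1)\le2^{p-1}p!$ pairings, and $r^p$ ways to assign indices to the pairs. Therefore $Z=r\|B-A\|_F^2$ satisfies
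\begin{equation}\label{eq:moments}
\E Z^p\le\tfrac12\,4^p\,p!,\qquad\text{and so}\qquad\E e^{Z/8}\le1+\tfrac12\sum_{p\ge1}2^{-p}=\tfrac32.
\end{equation}
By Markov's inequality, $\|A-B\|_F\le\sqrt{\frac8r\log\frac3{2\delta}}$ with probability at least $1-\delta$.

\medskip\noindent
\textbf{Comparing projections.} Let $M=\sum_i\lambda_i\vh_i\vh_i^\top$. Since the $\vh_i$ are an orthonormal basis, the two errors in the theorem are $\|M-B\|_F$ and $\|A-M\|_F$. Let $P_i$ and $Q_i$ be the orthogonal projections onto the spans of the first $i$ vectors of an ordered eigenbasis of $A$ and of $\vh_1,\ldots,\vh_n$, respectively. With $\lambda_{n+1}=\lt_{n+1}=0$,
\[
A=\sum_{i=1}^n(\lambda_i-\lambda_{i+1})P_i,\qquad
M=\sum_{i=1}^n(\lambda_i-\lambda_{i+1})Q_i,\qquad
B=\sum_{j=1}^n(\lt_j-\lt_{j+1})Q_j,
\]
and all coefficients are non-negative. Applying \eqref{eq:psd} to $P_i,I-Q_j$ and to $I-P_i,Q_j$ gives
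\[
\langle P_i,Q_j\rangle\le\min(i,j)=\langle Q_i,Q_j\rangle,\qquad\text{and so}\qquad\langle A,B\rangle\le\langle M,B\rangle.
\]
As $\|A\|_F=\|M\|_F$, this says that $\|M-B\|_F\le\|A-B\|_F$. The triangle inequality then gives $\|A-M\|_F\le2\|A-B\|_F$, and both bounds follow. \qed

\subsection{Proof of Corollary~\ref{cor:scores}}

The left-hand side equals $\bigl|\|\lt\|_\alpha-\|\lambda\|_\alpha\bigr|\le\|\lt-\lambda\|_\alpha$, so it suffices to show $\|\lt-\lambda\|_\alpha\le c_\alpha\|\lt-\lambda\|_2$. This is immediate for $\alpha\ge2$. In the second case, $\operatorname{rank}A\le m$. For each $\mathbf u$ in a basis of $\ker A$, the non-negative variable $\mathbf u^\top B\mathbf u$ has mean zero, so almost surely $\ker A\subseteq\ker B$. Thus $\lt-\lambda$ is supported on the first $m$ coordinates, and H\"older's inequality applies. \qed

\subsection{Proof of Remark~\ref{rem:small}}

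For $n=1$ we have $A=B=1$. For $n=2$, the bounds \eqref{eq:original} can fail only if $Z>8\log(1/\delta)$. Let $q$ be the probability of this event. The moments in \eqref{eq:moments} give $\E e^{3Z/16}\le\frac52$, so $q\le\frac52\delta^{3/2}\le\delta$ for $\delta\le0.16$. Also $\E Z\le\frac12$, because $B-A$ has zero diagonal and two centered entries of variance at most $\frac1{4r}$. Hence $q\le1/(16\log(1/\delta))$. This is at most $\delta$ on $[0.16,0.93]$, since the concave function $\delta\log(1/\delta)$ exceeds $\frac1{16}$ at both endpoints.

For the counterexample, take $d=r=1$, the samples $0$ and $1$, and $\kappa(x)=e^{-\sigma^2x^2/2}\cos^2(\pi x/2)$. Then $\widehat\kappa$ is the mixture of Gaussians with variance $\sigma^2$, means $-\pi,0,\pi$, and weights $\frac14,\frac12,\frac14$. Here $A=\frac12I$, and $B$ has eigenvalues $\frac12(1\pm\cos\omega_1)$. The squared eigenvalue error $\frac12\cos^2\omega_1$ tends to $\frac12$ in probability as $\sigma\to0$. If $e^{-1/16}<\delta<1$, then $8\log(1/\delta)<\frac12$, so the probability of \eqref{eq:original} tends to $0$. \qed

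\subsection{Proof of Theorem~\ref{thm:hard}}

Let $m=\lfloor n/3\rfloor$. For $U,V,W\in\R^{m\times m}$, pad the matrix
\[
T=\begin{pmatrix}0&U&W\\U^\top&0&V\\W^\top&V^\top&0\end{pmatrix}
\]
with zeros to size $n\times n$. Its eigenvalues $\xi_i$ satisfy $\sum_i\xi_i=0$ and $\sum_i\xi_i^3=\Tr(T^3)=6\langle UV,W\rangle$. For small $t$, the matrix $I+tT$ is PSD with unit diagonal. For $\alpha\ne1$ its score is $n(1+u/n)^{1/(1-\alpha)}$ with $u=\sum_i((1+t\xi_i)^\alpha-1)$. For $\alpha=1$ it is $ne^{-u/n}$ with $u=\sum_i(1+t\xi_i)\log(1+t\xi_i)$. In both cases $u=O(t^2)$, so expanding to first order in $u$ gives
\begin{equation}\label{eq:taylor}
\VENDI_\alpha(I+tT)=n-\tfrac\alpha2\|T\|_F^2\,t^2+\alpha(2-\alpha)\langle UV,W\rangle\,t^3+O(t^4).
\end{equation}

Run the circuit on $I+tT$. Each node has a value $g_0+g_1t+g_2t^2+g_3t^3+o(t^3)$, in which $g_0$ is its value on input $I$ and hence a constant. By Taylor's formula, a gate's coefficients $g_1,g_2,g_3$ are fixed polynomials of degree at most $3$ in those of its inputs, so they cost $O(1)$ additions and multiplications. Since $\alpha(2-\alpha)\ne0$, equation \eqref{eq:taylor} gives a $\{+,\times\}$-circuit of size $O(s)$ for $F=\langle UV,W\rangle$.

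Now go backwards through this circuit, computing the derivative $\bar g$ of $F$ with respect to each node $g$. At the output it is $1$. Elsewhere the chain rule gives $\bar g=\sum_{g\to h}\bar h\,\partial h/\partial g$, summed over the wires leaving $g$, where $\partial h/\partial g$ is either $1$ or the other input of $h$. This costs at most two gates per wire and produces all entries $\partial F/\partial W_{ab}=(UV)_{ab}$. Thus $m\times m$ matrices can be multiplied with $O(s)$ gates, and counting outputs shows $m^2=O(s)$. Finally $n\le5m$, so an $n\times n$ product takes at most $125$ such block products and $O(m^2)$ additions. \qed

\section{Limitations}

\textbf{Scope of the bounds.} As in \cite{fkea}, the eigenvector bound controls residuals rather than distances to the true eigenvectors, and Corollary~\ref{cor:scores} is trivial at $\alpha=1$. We have matched the constants $8$ and $32$ and have not optimized them.

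\medskip\noindent
\textbf{Two samples.} For $n=2$, we have not determined the exact value of $\delta$ between $0.93$ and $e^{-1/16}$ at which \eqref{eq:original} starts to fail. Theorem~\ref{thm:main} itself holds for all $n$ and $0<\delta<1$.

\end{document}
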